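# Network-Independent Grid Codes: A Sharp Small-Signal Nadir Limit for Lightly Damped Hydro Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The next-generation grid codes (NGGCs) of Häberle et al. certify frequency stability by a passivity test that uses no network data, and the hydro generator in their study fails it. This paper determines what could be gained by redesigning the governor or by replacing the test. The setting is a lossless quasi-stationary network and a linear swing model with inertia $m$, local damping $d$, water time constant $T$ and an arbitrary proper rational governor. For $m\ge 8dT$, every governor that keeps two identical units stable for all line reactances lets the unit's frequency deviation after a power step $\Delta p$ reach $\Delta p\sqrt{T/(md)}$ in magnitude. Passive designs approach this value. In this regime, therefore, no network-independent stability condition permits a smaller nadir than passivity does. For $d=0$, no nonzero governor is admissible. The bound extends to the center-of-inertia frequency of lightly damped hydro fleets on every topology. For a unit of sufficient inertia, we also find the exact damping threshold for meeting all eight NGGC frequency conditions. Finally, for identical units, a guaranteed algebraic connectivity $\lambda_0$ replaces $d/T$ by $d/T+\lambda_0$ in the limit, up to absolute constants, as long as this sum is at most $m/T^2$.

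## I. Introduction

Decentralized grid codes allow a generating unit to be approved without a study of the grid it will join. The frequency code of Häberle et al. [1], called NGGC 1, consists of eight conditions on the unit's power-to-frequency transfer function. Two of them require strict passivity and give stability on every network. The others address the nadir, the steady-state deviation, the rate of change of frequency (RoCoF) and oscillation damping.

The hydro generator tested in [1, Table II] violates four of the eight conditions, including passivity. This matters in systems such as the Nordic grid, where hydropower supplies most of the frequency containment reserve [2]. A single test does not show whether the fault lies with the governor tuning or with the code. Passivity is only a sufficient condition, and more general decentralized criteria exist [3].

This work answers the question in the network model of [1], optimizing over governors of every order and over all network-independent codes. There are two main findings.

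*(i) Relaxing the stability conditions gains nothing.* If $m\ge8dT$, the infimum of the nadir under any network-independent code is at least $\Delta p\sqrt{T/(md)}$, and passivity already achieves this infimum. An isolated unit could do better by a factor that is unbounded as $d\to0$.

*(ii) The possible gain from relaxing the performance conditions can be computed.* For a unit of sufficient inertia, the least local damping that permits NGGC 1 compliance has a closed form. Suppose the nadir limit satisfies $m\Delta f_{\max}\ge\sqrt8\,T\Delta p$. Then this damping is more than 4.1 times what stability and the nadir limit require. As the prescribed passivity index tends to zero, the factor tends to a value below 6.25.

The closest earlier work is by Björk and Johansson [4]. They show that demanding fast reserves from hydro turbines can destabilize interarea modes, and they give a decentralized criterion that uses the frequency of the slowest such mode. Hydro–battery controllers are designed in [2]. These are sufficient conditions and particular designs, whereas our bounds cover all governors. Limits caused by right-half-plane zeros in a given feedback loop are classical [5] and have recently been developed for power systems [6], [7]. Here the classical argument gives only $\Delta p/(m/T+d)$. We are not aware of an earlier sharp nadir bound for such a unit under network-independent stability.

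Two ideas are borrowed. The conformal treatment of an uncertain gain is due to Tannenbaum [8], and sampling with alternating weights goes back to Boas's proof of Bernstein's inequality [9]. The new step is a sampling certificate that remains valid for non-passive devices.

Section II gives the model, Section III the limits, and Section IV their consequences for grid codes. Section V contains a numerical illustration and Section VI concludes. The proofs are in the appendices.

## II. Power System Model

### A. Small-Signal Network Dynamics

We use the active-power–frequency subsystem of [1]. Device $i$ has a nonzero, strictly proper, real-rational transfer function $D_i$, with inverse $Y_i=1/D_i$. The network is a connected graph with weighted Laplacian $L$. The map from power disturbances to bus frequencies, and its average-mode approximation, are

$$H(s)=\Big(\operatorname{diag}(Y_i(s))+\frac{L}{s}\Big)^{-1},\qquad D_{\rm avg}(s)=\Big(\sum_{i=1}^nY_i(s)\Big)^{-1}.\tag{1}$$

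As in [1], the nadir is the peak absolute deviation. For a transfer function $D$ with unit-step response $y$, we write

$$\mathcal N(D)=\sup_{t>0}|y(t)|.$$

The specification is $\mathcal N\le\bar N:=\Delta f_{\max}/\Delta p$. The open right half-plane is denoted by $\mathbb C_+$. We say that $D$ has *inertia* $m\in(0,\infty)$ if $sD(s)\to1/m$ as $s\to\infty$.

### B. Small-Signal Hydro Dynamics

A *hydro unit* is the classical swing and turbine model [10]

$$D(s)=\frac1{ms+d+K(s)G(s)},\qquad G(s)=\frac{1-Ts}{1+Ts/2},\tag{2}$$

with $m,T>0$ and $d\ge0$. The coefficient $d$ collects the instantaneous damping at the unit's own bus, such as frequency-dependent load or converter droop.

The *governor* $K$ is any proper real-rational function with no pole at $z:=1/T$. Such a pole would be an unstable cancellation. Servo and measurement lags are part of $K$, so the lower bounds cover them, while the constructions use the full freedom of a proper $K$.

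Whatever the governor, the unit has inertia $m$ and

$$D(z)=\frac1{mz+d}.\tag{3}$$

The lower bounds use only these two facts.

### C. Network-Independent Codes

NGGC 1 imposes the following conditions, for all $\omega\ge0$ where no range is given.

| Label | Condition | Label | Condition |
|---|---|---|---|
| (1-i) | $D$ stable and strictly proper | (1-v) | $\lVert D\rVert_\infty\le\bar N/2.5$ |
| (1-ii) | $\operatorname{Re}D(j\omega)>0$ | (1-vi) | $\lvert D(0)\rvert\le\Delta f_{\rm ss,max}/\Delta p$ |
| (1-iii) | $\angle D(j\omega)\in[-\pi/2,\pi/6]$ | (1-vii) | $\lvert\lim_{s\to\infty} sD(s)\rvert\le\Delta\dot f_{\max}/\Delta p$ |
| (1-iv) | $\lvert D(j\omega)\rvert\le\varepsilon_{\rm f}$ for $\omega\ge\omega_{\rm bw}$ | (1-viii) | $\operatorname{Re}Y(j\omega)\ge\eta$ |

**Definition 1.** A set of devices is a *network-independent code* if $H$ has no pole in $\mathbb C_+$ for any connected network whose buses carry members of the set, with repetitions allowed.

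Conditions (1-i) and (1-ii) define such a code, because they make the Hermitian part of $H(s)^{-1}$ positive definite on $\mathbb C_+$. A general code need not be a Nyquist envelope or come from a multiplier.

**Definition 2.** A device is *line-stable* if $D_\lambda:=D/(1+\lambda D/s)$ has no pole in $\mathbb C_+$ for any $\lambda\ge0$.

Two copies of $D$ joined by a line of weight $\lambda/2$ have the modes $D$ and $D_\lambda$. This is Scenario 2 of [1] with a variable line. Hence every member of a network-independent code is line-stable.

## III. Limits of Device-Level Certification

### A. Stability Constraints

The first result describes what line stability implies in the time domain. It is proved in Appendix A.

**Lemma 1.** *Let $D$ have inertia $m$. It is line-stable if and only if $D(s)/s$ is analytic on $\mathbb C_+$ and takes no value in $(-\infty,0]$ there. In that case:*

*(a) There is a probability measure $\nu$ on $[0,\infty)$ such that*

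$$m\,y=\phi*\phi,\qquad \phi(t)=\int\cos(\omega t)\,d\nu(\omega),\tag{4}$$

*where $*$ is causal convolution.*

*(b) If $zY(z)=m(z^2+w^2)$ for some $z>0$ and $w\ge0$, then for $0<\sigma\le z$,*

$$0\le\frac{\sigma Y(\sigma)}m-\sigma^2\le w^2+\frac{w^4}4\Big(\frac1{\sigma^2}-\frac1{z^2}\Big).\tag{5}$$

### B. Performance Limits

The central inequality assumes no particular device model.

**Theorem 1.** *Let $D$ be line-stable with inertia $m$. Suppose that $z,w>0$ satisfy*

$$z^2\ge8w^2,\qquad D(z)\ge\frac z{m(z^2+w^2)}.$$

*Then $\mathcal N(D)\ge1/(mw)$.*

Equality holds for $y(t)=\sin(wt)/(mw)$. The proof in Appendix B has two steps. It first constructs weights on the times at which this sinusoid peaks. It then shows that the weighted samples of any response of the form (4) satisfying the hypothesis sum to at least $1/(mw)$.

By (3), a hydro unit satisfies the second hypothesis with $w^2=d/(mT)$. Let $\mathcal N_{\rm line}$ be the infimum of $\mathcal N(D)$ over governors that make (2) line-stable. Let $\mathcal N_{\rm pas}$ be the infimum over governors that achieve (1-i) and (1-ii).

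**Theorem 2.** *For $d>0$, put $r=m/(dT)$.*

*(a) If $r\ge8$, then*

$$\boxed{\ \mathcal N_{\rm line}=\mathcal N_{\rm pas}=\sqrt{\frac T{md}}\ }\tag{6}$$

*and the infimum is approached, as $\epsilon\downarrow0$, by the leaky PI governors*

$$K_\epsilon(s)=d\,\frac{s/2+1/T}{s+\epsilon}.\tag{7}$$

*(b) For every $r>0$,*

$$\frac Tm\ln(1+r)\le\mathcal N_{\rm line}\le\mathcal N_{\rm pas}\le\frac Tm\min\{r,\sqrt r\}.$$

*In particular, $\mathcal N_{\rm pas}<1.45\,\mathcal N_{\rm line}$ when $r<8$.*

*(c) If $d=0$, the only line-stable governor is $K=0$, and the nadir is infinite.*

**Remark 1 (price of network independence).** If only the isolated unit must be stable, the infimum is $1/(mz+d)$. The lower bound follows from

$$D(\sigma)=\sigma\int_0^\infty e^{-\sigma t}y(t)\,dt\le\mathcal N(D),\qquad\sigma>0.\tag{8}$$

It is approached as $\tau\downarrow0$ by $D=A/(1+\tau s)^2+(\tau/m)/(1+\tau s)$, with $A$ chosen to satisfy (3). This design has a monotone step response and a very high governor gain. For $r\ge8$, network independence thus costs exactly the factor $(1+r)/\sqrt r$.

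**Remark 2 (strong lines).** Arbitrarily strong lines need not be tested when the governor rolls off. Let $K$ be stable with $|KG(j\omega)|<d$ for $\omega\ge\omega_{\rm g}$. A pole of $D_\lambda$ at $j\omega$ requires $\operatorname{Re}Y(j\omega)=0$ and $\lambda=\omega\operatorname{Im}Y(j\omega)$. It therefore requires $\lambda\le\bar\lambda:=\max_{0\le\omega\le\omega_{\rm g}}\omega|Y(j\omega)|$. By continuity of the poles, asymptotic stability for $0\le\lambda\le\bar\lambda$ already implies line stability.

**Remark 3 (scope).** Properness of $K$ matters. An unfiltered derivative term lowers the effective inertia, and Theorem 1 then applies with that lower value. The governors (7) become lightly damped as $\epsilon\downarrow0$, and an added damping requirement can only raise the limit.

### C. Interconnected Fleets

The limit does not depend on the average-mode approximation. For hydro units with parameters $m_i,d_i,T_i>0$, put $M=\sum_im_i$, $\bar T=\max_iT_i$ and

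$$\kappa_0=\sum_i\frac{d_i}{T_i},\qquad \kappa=\kappa_0+\sum_i\frac{d_i^2}{4m_i}\Big(\frac{\bar T^2}{T_i^2}-1\Big).$$

Thus $\kappa=\kappa_0$ when the water time constants agree. The center-of-inertia (COI) frequency is $\sum_im_i\Delta f_i/M$.

**Theorem 3.** *Let the units belong to one network-independent code, and let $M\ge8\kappa\bar T^2$. Then $\mathcal N(D_{\rm avg})\ge1/\sqrt{M\kappa}$. On every connected network there is also a bus at which a unit step produces a COI nadir of at least $1/\sqrt{M\kappa}$. If all units satisfy (1-i) and (1-ii), then $\kappa$ may be replaced by $\kappa_0$ throughout.*

The proof is in Appendix C. With the governors (7), $D_{\rm avg}$ has the same form as a single unit, so the average-mode bound $1/\sqrt{M\kappa_0}$ is sharp. If in addition $d_i/m_i$ and $T_i$ are uniform, the COI response equals the average-mode response, and the COI bound is sharp on every network.

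## IV. Consequences for Grid Codes

The results of this section are proved in Appendix D.

### A. Minimum Local Damping and Storage

**Corollary 1.** *Let $\beta:=m\bar N/T\ge\sqrt8$ and $d^\star:=m/(T\beta^2)$.*

*(a) A line-stable hydro unit with $\mathcal N\le\bar N$ exists if $d>d^\star$, and it can be chosen to satisfy (1-i) and (1-ii). None exists if $d<d^\star$.*

*(b) Let $d=0$, and add a battery with a stable proper rational controller $B$ at the same bus, so that $Y=ms+KG+B$. If the plant is line-stable with $\mathcal N\le\bar N$, then after a step $\Delta p$ the battery's peak power and peak delivered energy are at least*

$$\frac{\Delta p}{1+\beta^2}\qquad\text{and}\qquad\frac{T\,\Delta p}{1+\beta^2}.$$

*Each bound is approached, by different passive designs.*

By Theorem 2(c), reserves at other buses cannot take the place of this local support. Without it, no network-independent code allows the turbine to respond to frequency at all.

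### B. Exact Feasibility of NGGC 1

Put $\mu=2.5/\bar N$ and assume $0<\eta<\mu$. For larger $\eta$, condition (1-v) follows from (1-viii). Define

$$h=\sqrt{\mu^2-\eta^2},\qquad\alpha=\frac\pi{\pi-\arccos(\eta/\mu)},\qquad F(X)=\eta+h\cot\Big(\frac1\alpha\operatorname{arccot}\frac X{\alpha h}\Big).\tag{9}$$

**Theorem 4.** *Let $d_{\rm NGGC}=F(m/T)-m/T$.*

*(a) If $d<d_{\rm NGGC}$, no governor makes (2) comply with NGGC 1.*

*(b) Suppose $d>d_{\rm NGGC}$, $m\ge\Delta p/\Delta\dot f_{\max}$ and $m\omega_{\rm bw}>1/\varepsilon_{\rm f}+2\mu$. Then some stable governor satisfies all eight conditions.*

*(c) With equality in the limit $\eta\downarrow0$,*

$$d_{\rm NGGC}\ge d_0:=\tfrac12\Big(\sqrt{(m/T)^2+4\mu^2}-m/T\Big).$$

Comparison with Corollary 1 gives

$$\frac{d_0}{d^\star}=\frac{12.5}{1+\sqrt{1+25/\beta^2}}\in(4.1,\,6.25)\qquad\text{for }\beta\ge\sqrt8.\tag{10}$$

For a unit of sufficient inertia and as $\eta\downarrow0$, this is the full factor by which a network-independent code could reduce the required damping while keeping the nadir limit.

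### C. Codes That Use Connectivity

A substantially smaller nadir requires network information. For identical units, the modes of a network with algebraic connectivity at least $\lambda_0$ are $D$ and certain $D_\lambda$ with $\lambda\ge\lambda_0$. Let $\mathcal N_{\lambda_0}$ be the infimum of $\mathcal N(D)$ over governors for which $D$ and all $D_\lambda$ with $\lambda\ge\lambda_0$ have no pole in $\mathbb C_+$.

**Theorem 5.** *If $d,\lambda_0\ge0$ and $0<d/T+\lambda_0\le m/T^2$, then*

$$\frac49\le\mathcal N_{\lambda_0}\sqrt{m\,(d/T+\lambda_0)}\le125.$$

The constants are not optimized. The quantity $\sqrt{\lambda_0/m}$ is the lowest possible swing frequency, which is the information used in [4]. For $d=0$, the theorem shows that this frequency determines the order of the achievable nadir whenever it is at most $1/T$.

## V. Case Study

We evaluate the formulas with the Nordic test data of [2]: $\Delta p=1400$ MW, $d=400$ MW/Hz, $\Delta f_{\max}=1$ Hz, and effective water time constants of 0.56 s and 1.12 s. Kinetic energies of 110 and 240 GWs correspond to $m=4400$ and $9600$ MWs/Hz. All inertia and load damping are assigned to one lumped hydro unit. The table illustrates the cost of network-independent certification. It is not an assessment of the actual grid, whose connectivity is known.

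| $m$ (MWs/Hz) | $T$ (s) | $r$ | Isolated infimum (Hz) | Limit (6) (Hz) | $d_0$ (MW/Hz) |
|---|---|---|---|---|---|
| 4400 | 1.12 | 9.8 | 0.32 | 1.12 | 2049 |
| 4400 | 0.56 | 19.6 | 0.17 | 0.79 | 1333 |
| 9600 | 1.12 | 21.4 | 0.16 | 0.76 | 1248 |
| 9600 | 0.56 | 42.9 | 0.08 | 0.53 | 687 |

In the first row, no governor meets the 1 Hz limit under any network-independent code. In the other rows a passive design meets it, yet no governor complies with NGGC 1, because $d<d_0$.

## VI. Conclusion

For hydro units with $m\ge8dT$, network-independent stability fixes the best nadir at $\Delta p\sqrt{T/(md)}$, and the passivity test of [1] loses nothing against this limit. The room for improvement lies in the performance conditions, where it is quantified by (10), and in the use of network information.

The exact limit for $m<8dT$ remains open and is determined here within a factor of 1.45. The model excludes nonlinear control, line dynamics and damper windings. The damper-winding model of [11] is not strictly proper and needs a separate analysis.

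## References

[1] V. Häberle, K. Zhuang, X. He, L. Huang, G. Hug, and F. Dörfler, "Next-generation grid codes: Towards a new paradigm for dynamic ancillary services," arXiv:2601.07090, 2026.

[2] J. Björk, K. H. Johansson, and F. Dörfler, "Dynamic virtual power plant design for fast frequency reserves: Coordinating hydro and wind," arXiv:2107.03087, 2021.

[3] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[4] J. Björk and K. H. Johansson, "A scalable Nyquist stability criterion with application to power system small-signal stability," arXiv:2010.09295, 2020.

[5] M. M. Seron, J. H. Braslavsky, and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[6] A. Yaermaimaiti, J. Wang, Y. Gu, and H. Xin, "The performance limit induced by nonminimum-phase zeros in heterogeneous multi-converter systems," arXiv:2604.12052, 2026.

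[7] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

[8] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, pp. 1–16, 1980.

[9] R. P. Boas, "The derivative of a trigonometric integral," *J. London Math. Soc.*, vol. 12, pp. 164–165, 1937.

[10] P. Kundur, *Power System Stability and Control*. McGraw-Hill, 1994.

[11] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[12] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.*, vol. 38, pp. 713–717, 1932.

## Appendix A: Proof of the Stability Constraints

Call $\Psi$ *positive real* if it is analytic with $\operatorname{Re}\Psi\ge0$ on $\mathbb C_+$ and real on $(0,\infty)$. By the Herglotz–Cauer representation [12], every such function has the form

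$$\Psi(s)=cs+\int_{[0,\infty)}\frac s{s^2+\omega^2}\,d\nu(\omega),\tag{11}$$

where $\nu\ge0$, $\int(1+\omega^2)^{-1}d\nu<\infty$, and the *slope* is $c=\lim_{\sigma\to\infty}\Psi(\sigma)/\sigma$. Consequently,

$$\sigma(\Psi(\sigma)-c\sigma)\ \text{ is nonnegative and nondecreasing on }(0,\infty),\tag{12}$$

and its limit at infinity is the total mass of $\nu$.

*Proof of Lemma 1.* If $D$ is analytic at $s\in\mathbb C_+$ and $\lambda>0$, then $D_\lambda$ has a pole at $s$ exactly when $D(s)/s=-1/\lambda$. Line stability therefore means that $D/s$ is analytic and avoids $(-\infty,0)$. By the open mapping theorem, it then avoids $0$ as well.

(a) The principal root $\Psi=\sqrt{mD/s}$ is positive real, and $\sigma\Psi(\sigma)\to1$. Hence $c=0$ and $\nu$ is a probability measure. By (11), $\Psi$ is the Laplace transform of $\phi$. Squaring gives (4).

(b) The function $\Phi=1/\Psi=\sqrt{sY/m}$ is positive real with slope 1. The number $k=z(\Phi(z)-z)\ge0$ satisfies $2k+k^2/z^2=w^2$, so $k\le w^2/2$. By (12), $\sigma\le\Phi(\sigma)\le\sigma+k/\sigma$ for $\sigma\le z$. Thus

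$$0\le\Phi(\sigma)^2-\sigma^2\le w^2+k^2(\sigma^{-2}-z^{-2}),$$

which gives (5). ∎

## Appendix B: Proof of the Performance Limits

Replacing $D(s)$ by $mwD(ws)$ and $z$ by $z/w$ reduces Theorem 1 to $m=w=1$. Put $r=z^2\ge8$ and

$$R(\omega)=a\omega+b\,\frac\omega{r+\omega^2},\qquad a=\frac{1-r}2,\qquad b=\frac{(1+r)^2}2.$$

Then $R(1)=1$ and $R'(1)=0$. For $k\ge0$, define

$$t_k=(k+\tfrac12)\pi,\qquad c_k=2\int_0^1R(\omega)\sin(t_k\omega)\,d\omega,\qquad S(\omega)=\sum_{k\ge0}c_k\sin(t_k\omega).$$

### A. The Sampling Certificate

**Lemma 2.** *We have $c_k=O(k^{-4})$ and $\sum_k|c_k|=1$. The function $\omega\,(S(\omega)-R(\omega))$ is nondecreasing on $[0,\infty)$.*

*Proof.* *1) Derivatives of $R$.* Let $\theta=\arctan(\omega/z)$ and $C_q(\omega)=\cos^q\theta\,\cos q\theta$. Differentiating $\omega/(r+\omega^2)=\operatorname{Im}(z-j\omega)^{-1}$ gives

$$R'=a+\frac br\,C_2,\qquad R'''=-\frac{6b}{r^2}\,C_4,\qquad R^{(5)}=\frac{120\,b}{r^3}\,C_6.$$

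For $\omega\in[0,1]$ we have $\theta\le\theta_0:=\arctan(1/\sqrt8)<\pi/8$. Since $dC_q/d\theta=-q\cos^{q-1}\theta\,\sin(q+1)\theta$, the functions $C_2,C_4,C_6$ decrease on $[0,\theta_0]$. In particular,

$$0=R'(1)\le R'(\omega)\le R'(0)\qquad\text{on }[0,1].\tag{13}$$

Evaluating at $\theta_0$, where $\cos^2\theta_0=8/9$, gives

$$C_4(1)\ge\frac{64\cdot17}{81^2}>0.165,\qquad C_6(1)\ge-\frac{512\cdot329}{729^2}>-0.317.$$

*2) Signs of the weights.* For a smooth odd function $f$, put $J_k[f]=(-1)^k\int_0^1f(\omega)\sin(t_k\omega)\,d\omega$. Two integrations by parts give $J_k[f]=(f'(1)-J_k[f''])/t_k^2$. Applying this three times yields

$$(-1)^kc_k=\frac{12\,b}{r^2t_k^4}\Big[C_4(1)+\frac{20}{r\,t_k^2}\big(C_6(1)-J_k[C_6']\big)\Big].\tag{14}$$

Hence $c_k=O(k^{-4})$. We check that $(-1)^kc_k>0$ for every $k$.

- For $k=0$, this holds because $R\ge0$ on $[0,1]$ by (13).
- For $k=1$, we have $C_6'\le0$ on $[0,1]$ and $\sin(t_1\omega)\le0$ on $[2/3,1]$. So $J_1[C_6']\le1-C_6(2/3)$. At $\omega=2/3$ we have $6\theta\le4/\sqrt8<\pi/2$, so $C_6(2/3)\ge0$. The bracket in (14) is at least $0.165-2.5\cdot1.317/22.2>0.016$.
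- For $k\ge2$, we have $|J_k[C_6']|\le1-C_6(1)$. The bracket is at least $0.165-2.5\cdot1.634/61.6>0.09$.

The functions $\sqrt2\sin(t_k\omega)$ form an orthonormal basis of $L^2(0,1)$. Thus $S$ is continuously differentiable and equals $R$ on $[0,1]$. It follows that $\sum_k|c_k|=\sum_k(-1)^kc_k=S(1)=1$.

*3) Monotonicity.* It suffices to show that $S'\ge R'$ on $[1,\infty)$, since $S-R$ is then nonnegative and nondecreasing. The function $S$ is odd and satisfies $S(2-\omega)=S(\omega)$. Hence $|S'|\le R'(0)$ everywhere, by (13).

Let $\zeta=z-j$ and $x\in[0,1]$. From $R'(\omega)=a+b\operatorname{Re}(z-j\omega)^{-2}$ and $R'(1)=0$, we obtain

$$R'(1+x)+R'(1-x)=-2bx^2\operatorname{Re}\Big[\frac1{\zeta^2(\zeta^2+x^2)}+\frac2{(\zeta^2+x^2)^2}\Big].$$

Both $\zeta^2$ and $\zeta^2+x^2$ have arguments in $[-2\theta_0,0]$. Both fractions therefore have arguments in $[0,4\theta_0]\subset[0,\pi/2)$, and the right side is nonpositive. This gives

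$$R'(1+x)\le-R'(1-x)=S'(1+x),$$

which covers $[1,2]$.

Finally, $(r-\omega^2)/(r+\omega^2)^2$ decreases on $[0,z]$ and is negative beyond $z>2$. For $\omega\ge2$, it follows that $R'(\omega)\le R'(2)\le-R'(0)\le S'(\omega)$. ∎

### B. From the Certificate to Theorem 1

By (4), $y(t)=\iint q(t;\omega,\xi)\,d\nu(\omega)\,d\nu(\xi)$, where

$$q(t;\omega,\xi)=\int_0^t\cos(\omega\tau)\cos(\xi(t-\tau))\,d\tau=\frac{\omega\sin\omega t-\xi\sin\xi t}{\omega^2-\xi^2}.$$

The last expression is valid for $\omega\ne\xi$. For such pairs, the monotonicity in Lemma 2 gives

$$\sum_kc_k\,q(t_k;\omega,\xi)=\frac{\omega S(\omega)-\xi S(\xi)}{\omega^2-\xi^2}\ge\frac{\omega R(\omega)-\xi R(\xi)}{\omega^2-\xi^2}=a+b\,\frac z{z^2+\omega^2}\cdot\frac z{z^2+\xi^2}.$$

Since $|q|\le t$ and $\sum_k|c_k|t_k<\infty$, the series converges uniformly. The inequality between the outer expressions therefore extends to $\omega=\xi$ by continuity and can be integrated term by term. Using $\Psi(z)^2=D(z)/z\ge1/(1+r)$, we obtain

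$$\mathcal N(D)\ge\sum_kc_k\,y(t_k)\ge a+b\,\Psi(z)^2\ge a+\frac b{1+r}=1.\qquad∎$$

### C. Proof of Theorem 2

Return to the original units, with $w^2=dz/m$ and $r=z^2/w^2$.

*Upper bounds.* The governor (7) gives $Y=ms+d(z+\epsilon)/(s+\epsilon)$, so (1-i) and (1-ii) hold. Put $w_\epsilon^2=d(z+\epsilon)/m\ge w^2$, and let $x$ be the impulse response of $1/(s^2+\epsilon s+w_\epsilon^2)$. Then $my=x+\epsilon\int_0^tx$.

The energy of a damped oscillator does not increase. Applying this to $x$ and to $\int_0^tx-w_\epsilon^{-2}$ gives $|x|\le1/w_\epsilon$ and $|\int_0^tx|\le2/w_\epsilon^2$. Hence

$$\mathcal N(D)\le\frac{1+2\epsilon/w}{mw},\qquad\text{where}\quad\frac1{mw}=\sqrt{\frac T{md}}=\frac Tm\sqrt r.$$

The governor $K=0$ also satisfies (1-i) and (1-ii), and it gives $\mathcal N=1/d=Tr/m$.

*Lower bounds.* Part (a) now follows from Theorem 1 and (3).

For (b), equation (4) gives $y(t)\le\min\{t/m,\mathcal N\}$. Inserting this in the integral in (8) at $\sigma=z$ yields $r/(1+r)\le1-e^{-mz\mathcal N}$, that is, $mz\mathcal N\ge\ln(1+r)$. Moreover, $\ln(1+r)\ge\min\{r,\sqrt r\}\ln2$ on $[0,9]$. This follows from the endpoint values and the concavity of $\ln(1+r)$ on $[0,1]$ and of $\ln(1+u^2)$ on $[1,3]$. Finally, $1/\ln2<1.45$.

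For (c), inequality (5) with $w=0$ gives $Y(\sigma)=m\sigma$ on $(0,z]$, so $K=0$. ∎

## Appendix C: Proof of the Fleet Limit

By Lemma 1, each $Y_i$ is analytic on $\mathbb C_+$ and positive on $(0,\infty)$.

*1) Combinations of members.* We claim that for every nonzero $u\in[0,\infty)^n$,

$$P_u(s):=\sum_iu_i\,sY_i(s)\notin(-\infty,0]\qquad\text{for all }s\in\mathbb C_+.\tag{15}$$

Suppose not. The function $P_u$ is nonconstant, so by the open mapping theorem it takes a value $-\lambda<0$. By Hurwitz's theorem, this persists for nearby positive rational $u$. After scaling $u$ and $\lambda$, we may take the $u_i$ to be positive integers with sum $U$.

Form a cluster of $U$ buses with $u_i$ copies of device $i$. Connect it by $gL_0$, where $L_0$ is the Laplacian of the complete graph. Take two such clusters, and join corresponding buses by lines of weight $\lambda/(2U)$. On antisymmetric vectors, $sH(s)^{-1}$ acts as $A(s)+gL_0$, where $A$ is diagonal with trace $P_u+\lambda$.

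By the matrix-tree theorem, $g^{1-U}\det(A+gL_0)$ converges locally uniformly to a positive multiple of $P_u+\lambda$ as $g\to\infty$. Hurwitz's theorem gives a zero in $\mathbb C_+$ for large $g$. This zero is a pole of $H$, which contradicts Definition 1 and proves (15). In particular, $D_{\rm avg}$ is line-stable with inertia $M$.

*2) The value at $z=1/\bar T$.* Apply (5) to unit $i$, with its own zero $1/T_i$, with $w^2=d_i/(m_iT_i)$ and with $\sigma=1/\bar T$. Summing over $i$ gives

$$z\sum_iY_i(z)\le Mz^2+\kappa.\tag{16}$$

Under (1-i) and (1-ii), each $Y_i$ is itself positive real with slope $m_i$, and (12) gives (16) with $\kappa_0$. Theorem 1 with $w^2=\kappa/M$, or $\kappa_0/M$, proves the average-mode bound.

*3) The actual network.* Let $v=(m_1,\dots,m_n)^\top/M$ and $D_{\rm coi}=v^\top Hv$. For $s\in\mathbb C_+$, put $x=H(s)v/s\ne0$. Then

$$\overline{D_{\rm coi}(s)/s}=x^*v=\sum_i|x_i|^2\,sY_i(s)+x^*Lx.$$

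By (15) and $x^*Lx\ge0$, this value is not in $(-\infty,0]$. So $D_{\rm coi}$ is line-stable. Its inertia is $M$, because $sD_{\rm coi}\to\sum_iv_i^2/m_i=1/M$.

The matrix $H(z)$ is positive definite, and the Cauchy–Schwarz inequality gives

$$1=(v^\top\mathbf 1)^2\le D_{\rm coi}(z)\,\mathbf 1^\top H(z)^{-1}\mathbf 1=D_{\rm coi}(z)\sum_iY_i(z).$$

By (16), Theorem 1 applies to $D_{\rm coi}$ with the same $w$. The step response of $D_{\rm coi}$ is a convex combination of the COI responses to unit steps at the individual buses. One of these therefore has at least the same nadir. ∎

## Appendix D: Proofs of the Grid-Code Consequences

### A. Corollary 1

Part (a) follows from Theorem 2.

For (b), put $d_{\rm b}=B(z)$, so that $Y(z)=mz+d_{\rm b}$. If $d_{\rm b}<d^\star$, choose $w>0$ with $d_{\rm b}z/m\le w^2<z^2/\beta^2$. Theorem 1 then gives $\mathcal N>\bar N$, a contradiction. Hence

$$\rho:=B(z)D(z)=\frac{d_{\rm b}}{mz+d_{\rm b}}\ge\frac1{1+\beta^2}.$$

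Battery power and energy are the step responses of $BD$ and $BD/s$. Applying (8) to these functions at $\sigma=z$ proves both bounds.

Conversely, take $d_{\rm b}$ slightly above $d^\star$ and $Y=ms+d_{\rm b}(z+\epsilon)/(s+\epsilon)$. This meets the nadir limit for small $\epsilon$. Choose

$$B=\rho\,\frac{1+\tau z}{1+\tau s}\,Y\qquad\text{or}\qquad B=\rho\,Ts\Big(\frac{1+\tau z}{1+\tau s}\Big)^2Y,$$

and set $K=(Y-ms-B)/G$. Both $B$ and $K$ are stable and proper, since $B(z)=d_{\rm b}$. The first choice has peak power $\rho(1+\tau z)$, and the second has peak energy $\rho T(1+\tau z)^2$. Let $\tau\downarrow0$ and $d_{\rm b}\downarrow d^\star$. ∎

### B. Theorem 4

*1) The conformal map.* Write (9) as

$$X=\alpha h\cot(\alpha\psi),\qquad F=\eta+h\cot\psi,\qquad 0<\operatorname{Re}\psi<\frac\pi{2\alpha}.$$

The first map sends this strip conformally onto $\mathbb C_+$. The second sends the left edge to the vertical rays that run from $\eta\pm jh$ to infinity. It sends the right edge to the circular arc through $\eta\pm jh$ and $\eta+h\cot(\pi/(2\alpha))=\mu$. So $F$ maps $\mathbb C_+$ conformally onto

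$$\Omega=\{Y:\operatorname{Re}Y>\eta,\ |Y|>\mu\}.$$

The map is continuous up to the boundary and increasing on $(0,\infty)$. It satisfies $F(X)-X\to\eta$ at infinity.

For $x\ge0$ we have $\operatorname{Im}F(jx)\ge0$. If $x>\alpha h$, write $x=\alpha h\coth(\alpha u)$, so that $x\le\alpha h+h/u$. Then $\operatorname{Im}F(jx)=h\coth u\ge h/u$. Since $\alpha h\le2\mu$, it follows that

$$\operatorname{Im}F(jx)\ge\max\{0,\,x-2\mu\}\qquad\text{for all }x\ge0.\tag{17}$$

*2) Necessity.* Conditions (1-v) and (1-viii) each confine $D(j\omega)$ to a closed disc. By (1-i) and the maximum principle, $Y$ maps $\mathbb C_+$ into $\Omega$. Thus $F^{-1}\circ Y$ is positive real with slope $m$. By (12), which serves here as Julia's lemma, $mz+d=Y(z)\ge F(mz)$. This proves (a).

*3) Sufficiency.* Consider functions $Y=ms+Q$, where $Q$ is analytic on $\mathbb C_+$, real on $(0,\infty)$, and continuous on the closed half-plane including infinity. Let $\mathcal U$ consist of those that satisfy, with a uniform positive margin,

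$$\operatorname{Re}Y(j\omega)>\eta,\qquad|Y(j\omega)|>\mu,\qquad\angle Y(j\omega)>-\pi/6\qquad(\omega\ge0),$$

and $|Y(j\omega)|>1/\varepsilon_{\rm f}$ for $\omega\ge\omega_{\rm bw}$. This set is open in the supremum norm of $Q$, and it is preserved by adding nonnegative constants. By (17), it contains $F(ms)+\epsilon$ for every $\epsilon>0$. For small $\epsilon$, this function has $Y(z)<mz+d$.

Next we raise $Y(0)$ to meet (1-vi). If $Y\in\mathcal U$, then $Y+\mu/(1+s/\delta)\in\mathcal U$ for small $\delta>0$, for the following reasons.

- For $\omega\ge\sqrt\delta$, the added term tends uniformly to zero.
- For $\omega\le\sqrt\delta$, the sum is uniformly close to $Y(0)+\mu/(1+j\omega/\delta)$. This has real part at least $Y(0)>\mu$ and imaginary part in $[-\mu/2,0]$. Its phase is at least $-\arctan(1/2)>-\pi/6$.

Each such step raises $Y(0)$ by $\mu$ and changes $Y(z)$ by $O(\delta)$. After finitely many steps, (1-vi) holds strictly and still $Y(z)<mz+d$.

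Now approximate $Q$ uniformly by a real polynomial in $(1-s)/(1+s)$, preserving all strict inequalities. Then add the positive constant that makes $Y(z)=mz+d$. By the minimum principle for $\operatorname{Re}Q$, the resulting $Y$ has positive real part on the closed right half-plane. So $D=1/Y$ is stable. It satisfies (1-vii) by the assumption on $m$, and the remaining conditions by construction. The governor $K=(Y-ms-d)/G$ is stable and proper. This proves (b).

*4) The bound $d_0$.* The function $F-\mu^2/F$ has real part $(1-\mu^2/|F|^2)\operatorname{Re}F>0$ and slope 1. By (12), $F(X)\,(F(X)-X)\ge\mu^2$ for $X>0$, which gives $d_{\rm NGGC}\ge d_0$. As $\eta\downarrow0$, we have $h\to\mu$, $\alpha\to2$ and $F(X)\to\frac12\big(X+\sqrt{X^2+4\mu^2}\big)$. This proves (c). ∎

### C. Theorem 5

Put $w^2=(dz+\lambda_0)/m$, so that $0<w\le z$.

*1) Lower bound.* The device $D_{\lambda_0}$ is line-stable. Its inverse $\tilde Y=Y+\lambda_0/s$ satisfies $z\tilde Y(z)=m(z^2+w^2)$. By (5) at $\sigma=w$, we have $Y(w)\le\tilde Y(w)\le\frac94mw$. The function $Y$ has neither poles nor zeros on $(0,\infty)$ and is positive for large arguments, so $Y(w)>0$. Now (8) gives $\mathcal N\ge4/(9mw)$.

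*2) A governor.* If $dz\ge\lambda_0$, Theorem 2(b) gives $\mathcal N_{\lambda_0}\le\sqrt2/(mw)$. Otherwise set

$$c=\sqrt{\frac{\lambda_0}{6m}},\qquad k=\frac c{18},\qquad g_0=\frac1{(1+s/c)^4},\qquad g=\Big(1-\frac{s^2}{z^2}\Big)g_0.$$

Then $w^2/12\le c^2\le z^2/6$. The governor $K=mk\,g/G$ is stable and proper, and it gives $Y=ms+d+mk\,g$.

*3) Its nadir.* With $k'=k+d/m$,

$$D=\frac1{m(s+k')}\Big(1-\frac{ks}{s+k'}\,\Gamma\Big)^{-1},\qquad\Gamma=\frac{1-g_0}s+\frac{s\,g_0}{z^2}.$$

The peak-to-peak gains of $s/(s+k')$, $(1-g_0)/s$ and $sg_0$ are at most $2$, $4/c$ and $2c$, respectively. The subtracted term therefore has gain at most $2k(4+\frac13)/c<\frac12$. So $D$ is stable, and

$$\mathcal N(D)\le\frac2{mk}\le\frac{36\sqrt{12}}{mw}<\frac{125}{mw}.$$

*4) Its stability for $\lambda\ge\lambda_0$.* On the closed right half-plane, $|g|\le1$ and $k|g'|\le k(2c/z^2+4/c)<\frac14$. Suppose $sY(s)+\lambda=0$ at $s=\sigma+j\omega$, with $\sigma,\omega\ge0$ and $\lambda>0$. The real part of $Y+\lambda/s=0$ gives

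$$0\ge\sigma+k\operatorname{Re}g(s)\ge\tfrac34\sigma+k\operatorname{Re}g(j\omega).$$

Hence $\sigma\le k$ and $\operatorname{Re}g(j\omega)\le0$. The phase of $g(j\omega)$ is $-4\arctan(\omega/c)$, so $\sqrt2-1\le\omega/c\le\sqrt2+1$. The imaginary part then gives

$$\lambda=m\,\frac{|s|^2}\omega\big(\omega+k\operatorname{Im}g(s)\big)\le m\Big(\omega+\frac{k^2}\omega\Big)(\omega+k)\le2.422\cdot2.470\;mc^2<6mc^2=\lambda_0.$$

Thus $D_\lambda$ is stable for every $\lambda\ge\lambda_0$. ∎
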